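# When is the pairwise rank likelihood a true likelihood? Small-noise inference for the semiparametric transformation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise rank likelihood of Yu, Li, Chen, Yuan and Qin treats the $n(n-1)/2$ comparisons among $n$ responses as if they were independent. We ask whether they are ever worth that many independent observations. The answer depends on the noise level $\sigma$. In the range $n^{-2}\ll\sigma\ll1$, the local pairwise likelihood ratio is asymptotically the exact likelihood ratio of the ranks if and only if $n\sigma\to0$. The isotonic score estimator, which uses neither $\sigma$ nor a bandwidth, adapts to this transition. For every sequence $\sigma\to0$, it attains the minimax rate $\sigma n^{-1/2}+\sigma^{1/2}n^{-1}+n^{-2}$. It is asymptotically normal whenever $n^2\sigma\to\infty$, and one variance estimator is valid on both sides of the transition. For $n^{-2}\ll\sigma\ll n^{-1}$, its efficiency does not depend on the design: it is $1$ under the Cox model and about $0.98$ under normal errors.

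## 1 Introduction

We study the linear transformation model with its noise level made explicit. The observations $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. and satisfy
$$H(Y_i)=X_i^T\beta_0+\sigma\varepsilon_i.\tag{1}$$
Here $H$ is an unknown strictly increasing function, $\beta_0\in\mathbb R^p$ is a unit vector with $p\ge2$, and $\varepsilon_i$ is independent of $X_i$, with mean $0$ and variance $1$. We write $F$ for the c.d.f. of $\varepsilon_1-\varepsilon_2$. Neither $F$ nor $\sigma\ge0$ is known.

The theory of rank methods for this model has been developed for fixed $\sigma$. It includes root-$n$ normality of rank correlation estimators (Han 1987; Sherman 1993), its extension to increasing dimension (Fan et al. 2020), and local asymptotic normality of the ranks (Bickel and Ritov 1997). Yu et al. (2021) multiplied the probabilities of all pairwise comparisons and fitted the link by isotonic regression. Their criterion has order $n^2$ terms, but for fixed $\sigma$ it carries information of order only $n$.

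This suggests a question that, to our knowledge, has not been raised. Is there a regime in which this pseudo-likelihood is the true likelihood, and does the isotonic method exploit that regime without being told? The second part is plausible because an isotonic link has no built-in scale and can be as steep as the data require.

We answer both parts by letting $\sigma=\sigma_n\to0$, with $p$, $\beta_0$ and the laws of $X$ and $\varepsilon$ fixed. The expected number of pairs ordered differently by $Y$ and by $X^T\beta_0$ is of order $n^2\sigma$. When this number diverges, the two likelihoods agree exactly when it is $o(n)$. The behavior of the score estimator is as follows.

| Noise level | Optimal rate, attained by the score estimator | Further conclusions |
|---|---|---|
| $n^{-1}\ll\sigma\ll1$ | $\sigma/\sqrt n$ | normal limit; the two likelihoods differ |
| $n^{-2}\ll\sigma\ll n^{-1}$ | $\sqrt\sigma/n$ | normal limit; the two likelihoods agree; the information bound is attained if and only if $F$ is logistic |
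| $\sigma=O(n^{-2})$ | $n^{-2}$ | includes $\sigma=0$ |

Section 2 reviews earlier work, and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their scope. The conditions are listed in the Appendix. All proofs are in the supplementary material that follows it.

## 2 Existing Methods and Results

### 2.1 The pairwise rank likelihood and its score

Let $V_{ij}=X_i-X_j$ and $\Delta_{ij}=I(Y_i>Y_j)$. We write $\mathbb U$ for the average over ordered pairs $i\ne j$ and usually omit the indices. Since $P(\Delta=1\mid V)=F(V^T\beta_0/\sigma)$, Yu et al. (2021) consider, up to a factor $2$,
$$\ell(b,G)=\sum_{i<j}\big[\Delta_{ij}\log G(V_{ij}^Tb)+(1-\Delta_{ij})\log\{1-G(V_{ij}^Tb)\}\big].$$
For each $b$ they estimate the link by $\widehat F_b$, the isotonic regression of $\Delta_{ij}$ on $V_{ij}^Tb$ over all ordered pairs. Following Groeneboom and Hendrickx (2018), they then form the score
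$$\psi_n(b)=\mathbb U\,V\{\Delta-\widehat F_b(V^Tb)\}.$$
For fixed $\sigma$, they give an $O_p(n^{-1/3})$ bound for the profile likelihood maximizer and a root-$n$ normal limit for the score estimator.

### 2.2 Results for small noise

Small-$\sigma$ asymptotics were used for parametric transformations by Bickel and Doksum (1981). Pananjady and Foster (2021) studied high-signal single-index regression. For $N$ independent binary responses with a normal design, the direction can be estimated at rate $(\sigma/N)^{1/2}+N^{-1}$, up to logarithms (Kuchelmeister and van de Geer 2024; Hsu and Mazumdar 2024). The last two terms of our rate have this form with $N=n^2$. The noiseless order $n^{-2}$ is familiar in quantization: Nguyen, Goyal and Varshney (2011) report it for reconstruction from the ordering of $n$ frame coefficients. These works do not give limit laws or information bounds for a noisy ranking.

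Our two-term variance and its estimator parallel the small-bandwidth theory of Cattaneo, Crump and Jansson (2014). There the small scale is chosen by the analyst. Here it is an unknown feature of the model, which the isotonic fit must find.

## 3 Estimation Method

The equation $\psi_n(b)=0$ imposes $p$ constraints on a direction with $p-1$ free coordinates. We therefore use the minimum-norm form of the score estimator (compare Balabdaoui, Groeneboom and Hendrickx 2019):
$$\widetilde\beta\in\arg\min_{\|b\|=1}\|\psi_n(b)\|,\qquad \widetilde F=\widehat F_{\widetilde\beta}.$$
A minimizer exists because $\psi_n$ takes finitely many values. Our results hold for any measurable choice.

For a symmetric vector-valued array $k=(k_{ij})$, define
$$\Xi(k)=\binom n2^{-2}\Big\{\sum_i\Big(\sum_{j\ne i}k_{ij}\Big)^{\otimes2}-\sum_{i<j}k_{ij}^{\otimes2}\Big\},\qquad x^{\otimes2}=xx^T.$$
Let $\widehat k=V\{\Delta-\widetilde F(V^T\widetilde\beta)\}$ and $\widetilde P=I_p-\widetilde\beta\widetilde\beta^T$. With $+$ denoting the Moore–Penrose inverse, our variance estimator is
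$$\widehat\Omega=\widehat\Gamma^+\,\Xi(\widehat k)\,\widehat\Gamma^+,\qquad 
\widehat\Gamma=\tfrac12\sqrt n\;\mathbb U\,(\widetilde PV)^{\otimes2}I(|V^T\widetilde\beta|\le n^{-1/2}).$$

## 4 Asymptotic Properties

Let $S=X^T\beta_0$ have density $f$, and let $\Sigma(s)=\operatorname{var}(X\mid S=s)$. Put $T=V^T\beta_0$ and $\mathcal T=\{h:h^T\beta_0=0\}$. Define
$$\Gamma=2\int\Sigma f^2,\qquad \Lambda=4\int\Sigma f^3,\qquad \kappa=\int F(1-F),\qquad \iota=\int\frac{F'^2}{F(1-F)}.$$
Both matrices are positive definite on $\mathcal T$ when $X$ has a density. Finally, set
$$\gamma_n=\frac{\sqrt\sigma}{n},\qquad r_n=\frac{\sigma}{\sqrt n}+\frac{\sqrt\sigma}{n}+\frac1{n^2}.$$

For $h\in\mathcal T$, let $P_{h,H}$ be the law of the data when $\beta_0$ in (1) is replaced by $\beta_0+h$. After rescaling, this is model (1) with direction $\beta(h)=(\beta_0+h)/\|\beta_0+h\|$. Unless stated otherwise, probabilities are computed at $h=0$.

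### 4.1 Comparison of the two likelihoods

Let $R$ be the rank vector of the responses. Its conditional probability $p_h(R\mid X_1,\dots,X_n)$ does not depend on $H$. For $u\in\mathcal T$, the exact and pairwise log-likelihood ratios are
$$L_n(u)=\log\frac{p_{\gamma_nu}}{p_0},\qquad 
\ell_n(u)=\ell\big(\beta_0+\gamma_nu,F(\cdot/\sigma)\big)-\ell\big(\beta_0,F(\cdot/\sigma)\big).$$

**Theorem 1.** *Assume Conditions 0–2, A1 and A2. Let $\sigma\to0$, $n^2\sigma\to\infty$ and $0\ne u\in\mathcal T$.*

1. *$L_n(u)-\ell_n(u)=o_p(1)$ if and only if $n\sigma\to0$.*
2. *If $n\sigma\to0$, then with $\mathcal I=\iota\Gamma/2$,*
$$L_n(u)=u^T\mathbb S_n-\tfrac12u^T\mathcal Iu+o_p(1),\qquad \mathbb S_n\rightsquigarrow N(0,\mathcal I),$$
*where $\mathbb S_n\in\mathcal T$ is the gradient of $\ell_n$ at $0$.*

**Remark 1.** The theorem does not require the close pairs to be disjoint. If $n\sigma\to0$ slowly, many triples of indices lie within $\sigma$ of each other, and their comparisons are strongly dependent. The proof shows that they carry a vanishing share of the information.

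### 4.2 Asymptotic distribution of the score estimator

**Theorem 2.** *Assume Conditions 0–2 and let $\sigma\to0$, with $\sigma=0$ allowed.*

1. *$\widetilde\beta-\beta_0=O_p(r_n)$.*
2. *If $n^2\sigma\to\infty$, then $\sup_t|\widetilde F(\sigma t)-F(t)|=o_p(1)$. Moreover, for every vector $c$ that is not a multiple of $\beta_0$,*
$$\frac{c^T(\widetilde\beta-\beta_0)}{(c^T\Omega_nc)^{1/2}}\rightsquigarrow N(0,1),\qquad 
\Omega_n=\frac{\sigma^2}{n}\,\Gamma^+\Lambda\Gamma^++\frac{2\kappa\sigma}{n^2}\,\Gamma^+.$$
3. *If $n^2\sigma\to\infty$, then $\widehat\Omega-\Omega_n=o_p(r_n^2)$. Hence $\widehat\Omega$ may replace $\Omega_n$ in Part 2.*

**Remark 2.** The first term of $\Omega_n$ comes from the Hájek projection of the score. It is the asymptotic variance of the least squares regression of the latent errors $\sigma\varepsilon$ on $X-E(X\mid S)$ with weights $f(S)$. The second term comes from the degenerate part of the U-statistic. It is negligible for fixed $\sigma$ and dominant when $n\sigma\to0$.

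### 4.3 Optimality

The following bounds apply to all estimators $\bar\beta$, including those that use the values of the responses.

**Theorem 3.** *Assume Conditions 0–2, A1 and A2, and let $\sigma\to0$.*

1. *There is $c>0$ such that, for all large $n$,*
$$\inf_{\bar\beta}\ \sup_{h\in\mathcal T,\,\|h\|\le r_n}\ \sup_H\,P_{h,H}\{\|\bar\beta-\beta(h)\|\ge cr_n\}\ge1/4.$$
2. *Suppose that $n^2\sigma\to\infty$ and $n\sigma\to0$. For every bounded, continuous, bowl-shaped loss $\mathcal L\ge0$ and every sequence of estimators,*
$$\sup_{U\subset\mathcal T\text{ finite}}\liminf_n\ \max_{u\in U}\ \sup_H E_{\gamma_nu,H}\,\mathcal L\Big(\frac{\bar\beta-\beta(\gamma_nu)}{\gamma_n}\Big)\ge E\mathcal L\{N(0,2\Gamma^+/\iota)\}.$$
*Under every $P_{\gamma_nu,H}$, the score estimator satisfies $\gamma_n^{-1}\{\widetilde\beta-\beta(\gamma_nu)\}\rightsquigarrow N(0,2\kappa\Gamma^+)$. Its efficiency relative to the bound is $1/(\kappa\iota)$, which equals $1$ if and only if $F$ is logistic.*

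**Remark 3.** Extreme value errors give a logistic $F$. Under the Cox model, therefore, $\widetilde\beta$ is efficient in this regime for every design satisfying our conditions, even against estimators that know the error law and $\sigma$. For normal errors,
$$\frac1{\kappa\iota}=\sqrt\pi\Big/\int\frac{\Phi'^2}{\Phi(1-\Phi)}\approx0.98.$$

## 5 Discussion

The pairwise rank likelihood changes status at $\sigma\asymp1/n$. Above this level, the dependence between comparisons determines the variance. Below it, the comparisons behave to first order like independent binary observations. The score estimator and the standard errors of Section 3 pass through this transition unchanged.

We have kept the dimension fixed and the covariates bounded. When $n\sigma$ does not tend to zero, our lower bound gives the rate but not the best constant. We have not analyzed the profile likelihood maximizer, the bootstrap, or the computation of the global minimizer $\widetilde\beta$. The results are asymptotic, and we report no numerical study.

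## Appendix: Technical Conditions

**Condition 0.** $H$ is strictly increasing and may depend on $n$. The error $\varepsilon$ is independent of $X$, with mean $0$ and variance $1$. The c.d.f. $F$ is continuous and strictly increasing on $\mathbb R$.

**Condition 1.** $X$ has bounded support and a bounded density.

**Condition 2.** For some $K$, the functions $\varphi_0(t)=E(V\mid T=t)$ and $m_b(s)=E(X\mid X^Tb=s)$, for all $b$ near $\beta_0$, have $K$-Lipschitz versions.

The likelihood results need two more conditions.

**Condition A1.** $\varepsilon$ has a positive, absolutely continuous density $g$, and $E\varepsilon^4<\infty$. The score $J=-g'/g$ satisfies $E\{(1+\varepsilon^2)J^2(\varepsilon)\}<\infty$.

**Condition A2.** $(\log F)''$ is bounded.

**Remark 4.** Normal, logistic and extreme value errors satisfy the conditions on $\varepsilon$. Condition 2 holds for elliptical designs, but it does not require linear conditional means. For example, it holds for the uniform law on a convex polytope on which $x^T\beta_0$ has a unique maximizer and a unique minimizer. The conditional means are then affine near the ends of their ranges. In between, they are ratios of Lipschitz functions with denominators bounded below.

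# Supplementary Material

## S1 Notation and Preliminary Results

Constants $c,C$ do not depend on $n$ or $\sigma$. Fix $B\ge1$ with $\|V\|\le B$. We take $\varphi_0$ and $m_b$ to be bounded and $K$-Lipschitz on $\mathbb R$, with $\varphi_0$ odd. Write $m=m_{\beta_0}$, $O_i=(X_i,\varepsilon_i)$, and
$$e=\varepsilon_i-\varepsilon_j,\qquad T^h=V^T(\beta_0+h),\qquad \widetilde V=V-\varphi_0(T)\in\mathcal T,\qquad \omega(t)=\frac t{\sqrt n}+\frac{\sqrt t}n.$$
Throughout, $h\in\mathcal T$ and $\|h\|\le1$. The indices $X^T(\beta_0+h)$ have uniformly bounded densities. Put $\chi_0(t,e)=I(t+e>0)-F(t)$, so that $\Delta-F(T/\sigma)=\chi_0(T/\sigma,e)$.

By Condition 1, the density $q$ of $V$ is continuous and compactly supported, with $q(0)>0$. Substitute $V=v+(t-h^Tv)\beta_0$ with $v\in\mathcal T$ and $t=T^h$. For integrable $\chi$, dominated convergence gives
$$\eta^{-1}E\{VV^T\chi(T^h/\eta)\}\to\Gamma\int\chi\quad\text{as }(\eta,h)\to0,\qquad \Gamma=\int_{\mathcal T}vv^Tq(v)\,dv.\tag{S.1}$$
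This formula for $\Gamma$ agrees with that of Section 4. Indeed, the same limit can be computed from $E(VV^T\mid S_1,S_2)=\Sigma(S_1)+\Sigma(S_2)+O(T^2)$ and continuity of translation in $L_1$.

For a kernel $d$ with $|d|$ symmetric, set
$$\nu(d)=n^{-1/2}\big\|E(|d_{12}|\mid O_1)\big\|_2+n^{-1}\|d_{12}\|_2.$$
Hoeffding's variance formula gives $\operatorname{var}(\mathbb Uk)\le C\nu(d)^2$ whenever $|k|\le|d|$. We also use two published results.

**Maximal inequality** (Nolan and Pollard 1987; Chen and Kato 2020, Section 5). Let $\mathcal K$ be a uniformly bounded, pointwise measurable class of kernels whose $L_2(Q)$ covering numbers at radius $x\le1$ are at most $(A/x)^v$ for all probability measures $Q$. Then
$$E\sup_{k\in\mathcal K}|(\mathbb U-E)(dk)|\le C\nu(d),\tag{S.2}$$
where $C$ depends only on $A$, $v$ and the uniform bound. Every class below is built by sums and products from indicators of half-spaces and functions that are Lipschitz in a bounded finite-dimensional parameter. The constants are therefore uniform in $n$.

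**Central limit theorem** (Jammalamadaka and Janson 1986, Theorem 2.1). Let $k_n$ be bounded, symmetric, centered kernels, and let $s_n^2=\operatorname{var}\sum_{i<j}k_n(O_i,O_j)$. If $\sup|k_n|=o(s_n)$ and $\sup_oE|k_n(o,O_2)|=o(s_n/n)$, then $s_n^{-1}\sum_{i<j}k_n(O_i,O_j)\rightsquigarrow N(0,1)$.

Given $O_1$ and $\varepsilon_2$, the variable $T_{12}$ has a bounded density. Hence, for intervals $A$ and $t\ge0$,
$$\nu\{I(|T|\in A)\}\le C\omega(|A|),\qquad \nu\{I(|T|\le t+\sigma|e|)\}\le C\omega(t+\sigma).\tag{S.3}$$
For the same reason,
$$\nu\{\chi(T/\sigma,e)\}\le C\omega(\sigma)\|\chi\|_\star,\qquad 
\|\chi\|_\star^2=E\Big(\int|\chi(t,e)|\,dt\Big)^2+E\int\chi^2(t,e)\,dt.\tag{S.4}$$
Since $\int|\chi_0|\,dt\le|e|+E|e|$, we have $\|\chi_0\|_\star<\infty$.

**Lemma 1.** *Assume Conditions 0–2. Let $\sigma\to0$ and $n^2\sigma\to\infty$, and let $n\sigma$ converge in $[0,\infty]$. Let $w:\mathbb R\to\mathcal T$ be even and locally bounded, with $\|\,\|w\|\chi_0\|_\star<\infty$. Put*
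$$k=V^Tw(T/\sigma)\chi_0(T/\sigma,e),\qquad \upsilon=E\Big(\int_0^ew\,\Big|\,\varepsilon_1\Big),$$
$$v_n=\frac{\sigma^2}nE(\upsilon^T\Lambda\upsilon)+\frac{2\sigma}{n^2}\int w^T\Gamma w\,F(1-F).$$
*Then $\operatorname{var}(\mathbb Uk)=v_n+o\{\omega^2(\sigma)\}$, and $\mathbb Uk/\omega(\sigma)\rightsquigarrow N\{0,\lim v_n/\omega^2(\sigma)\}$. Replacing $V$ by $\widetilde V$ changes $\mathbb Uk$ by $o_p\{\omega(\sigma)\}$.*

*Proof.* The kernel is symmetric and has mean zero given the covariates. With $k_1=E(k_{12}\mid O_1)$,
$$\operatorname{var}(\mathbb Uk)=\frac{4(n-2)Ek_1^2+2Ek^2}{n(n-1)}.$$
By (S.1), $Ek^2/\sigma\to\int w^T\Gamma wF(1-F)$. Also,
$$k_1/\sigma=\int f(S_1-\sigma t)\{X_1-m(S_1-\sigma t)\}^Tw(t)\,E\{\chi_0(t,e)\mid\varepsilon_1\}\,dt.$$
Because $I(t>0)-F(t)$ is odd, $\int w\chi_0\,dt=\int_0^ew$. Continuity of translation and dominated convergence now give $k_1/\sigma\to f(S_1)\{X_1-m(S_1)\}^T\upsilon$ in $L_2$. This proves the variance formula.

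By (S.4), truncating $w$ to $[-N,N]$ changes $\mathbb Uk/\omega(\sigma)$ by an amount whose $L_2$ norm tends to zero as $N\to\infty$, uniformly in $n$. The truncated kernel is bounded and satisfies $\sup_oE|k(o,O_2)|=O(\sigma)$. If its limiting variance is zero, there is nothing to prove. Otherwise $s_n\asymp n^{3/2}\sigma+n\sqrt\sigma\to\infty$, and the central limit theorem applies.

Finally, the kernel with $\varphi_0(T)$ in place of $V$ is centered. It is bounded by $C\min(1,\sigma|t|)\|w(t)\||\chi_0(t,e)|$ at $t=T/\sigma$, and this function tends to zero in $\|\cdot\|_\star$. ∎

## S2 Proof of Theorem 1

We first show that the Fisher information of the ranks is asymptotically no larger than the sum of the pairwise informations. This forces the two scores to agree, and we then integrate the scores.

Under $P_{h,H}$, write $S_i^h=X_i^T(\beta_0+h)$ and $Z_i=S_i^h+\sigma\varepsilon_i$. In conditional expectations, $X$ stands for all the covariates. For $\sigma>0$, Condition A1 makes $p_h$ positive and continuously differentiable in $h$. Its score in direction $u$ is
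$$\sigma^{-1}\sum_iu^TX_i\,a_i,\qquad a_i=E\{J(\varepsilon_i)\mid R,X\}.$$
Let $I_n(h,u)$ denote the second moment of this score.

**Lemma 2.** *Assume Conditions 0–2, A1 and A2, and fix $u\in\mathcal T$.*

*(a) $I_n(h,u)\le C\min(n^2/\sigma,\,n/\sigma^2)$ for small $h$ and $0<\sigma\le1$.*

*(b) If $n\sigma\to0$ and $h\to0$, then $\limsup\gamma_n^2I_n(h,u)\le u^T\mathcal Iu$.*

*Proof.* Let $\mu=u^Tm_{\beta_0+h}$ and $\xi_i=u^TX_i-\mu(S_i^h)$. The $a_i$ depend only on $R$ and the indices $S_1^h,\dots,S_n^h$. Given these, the $\xi_i$ are independent and centered. Therefore
$$\sigma^2I_n(h,u)=nE(\xi_1^2a_1^2)+E\Big\{\sum_i\mu(S_i^h)a_i\Big\}^2.\tag{S.5}$$

*Step 1: the second term.* The vector field $(\mu(z_1),\dots,\mu(z_n))$ is tangent to every hyperplane $z_i=z_j$. Multiply it by the conditional density of $Z$, and apply the divergence theorem on the cone of vectors with a given ranking. This gives
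$$E\Big[\sum_i\{\mu(Z_i)J(\varepsilon_i)-\sigma\mu'(Z_i)\}\,\Big|\,R,X\Big]=0.$$
Thus $\sum_i\mu(S_i^h)a_i$ is the conditional expectation of
$$\sum_i\big[\{\mu(S_i^h)-\mu(Z_i)\}J(\varepsilon_i)+\sigma\mu'(Z_i)\big].$$
The summands are independent, centered, and bounded by $C\sigma\{1+|\varepsilon_iJ(\varepsilon_i)|\}$. So the second term of (S.5) is at most $Cn\sigma^2$.

*Step 2: observation 1 has no close neighbor.* Let $\mathcal A_N$ be the event that $|S_k^h-S_1^h|>N\sigma$ for all $k\ge2$. Put $d_*=\min_{k\ge2}|Z_k-S_1^h|/\sigma$. The ranking is determined by $X$, $\varepsilon_2,\dots,\varepsilon_n$ and $\varepsilon_1I(|\varepsilon_1|\ge d_*)$.

Fix $X,\varepsilon_2,\dots,\varepsilon_n$. Since $EJ(\varepsilon)=0$, the conditional expectation of $J(\varepsilon_1)$ given the last variable has second moment
$$E(J^2;|\varepsilon|\ge d_*)+\frac{\{E(J;|\varepsilon|\ge d_*)\}^2}{P(|\varepsilon|<d_*)}\le C\,E(J^2;|\varepsilon|\ge d_*).$$
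For $d_*\ge1$, the inequality follows from Cauchy–Schwarz. For $d_*<1$, the left side is at most $EJ^2$, while $E(J^2;|\varepsilon|\ge1)>0$.

If $|\varepsilon_1|\ge d_*$, then some $k\ge2$ has $|Z_k-S_1^h|\le\sigma|\varepsilon_1|$. On $\mathcal A_N$, this forces $|\varepsilon_1|+|\varepsilon_k|>N$. Jensen's inequality and a union bound give
$$E(a_1^2;\mathcal A_N)\le Cn\sigma\,E\{J^2(\varepsilon_1)|\varepsilon_1|;\ |\varepsilon_1|+|\varepsilon_2|>N\}.\tag{S.6}$$
Taking $N=0$ yields $Ea_1^2\le Cn\sigma$. Together with $Ea_1^2\le EJ^2$ and Step 1, this proves (a).

*Step 3: observation 1 has a close neighbor.* By symmetry,
$$E(\xi_1^2a_1^2;\mathcal A_N^c)\le nE(\xi_1^2a_1^2;|T_{12}^h|\le N\sigma).$$
Fix $N'$. Given $X_1$ and $X_2$, the probability that some $Z_k$ with $k\ge3$ lies within $(N+N')\sigma$ of $S_1^h$ is $O(n\sigma)$. Suppose that none does and that $|T_{12}^h|\le N\sigma$. Then $R$ is determined by $X,\varepsilon_3,\dots,\varepsilon_n$, together with $\Delta_{12}$ and $(\varepsilon_1,\varepsilon_2)I(\mathcal B)$, where $\mathcal B=\{|\varepsilon_1|\vee|\varepsilon_2|>N'\}$.

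At $T_{12}^h=\sigma t$, the corresponding conditional expectation of $J(\varepsilon_1)$ has second moment
$$i_{N'}(t)=E\{J^2(\varepsilon_1);\mathcal B\}+\sum_{\delta=0}^1\frac{[E\{J(\varepsilon_1);\mathcal B^c,\Delta_{12}=\delta\}]^2}{P(\mathcal B^c,\Delta_{12}=\delta)}\le EJ^2.$$
We have $E\{J(\varepsilon_1)I(t+e>0)\}=F'(t)$. Hence $i_{N'}\to F'^2/\{F(1-F)\}$ pointwise as $N'\to\infty$. The same holds for the even function $\bar i_{N'}(t)=i_{N'}(t)\vee i_{N'}(-t)$.

Now $E\{(u^TV_{12})^2\mid S_1^h,S_2^h\}\ge E(\xi_1^2+\xi_2^2\mid S_1^h,S_2^h)$. Jensen's inequality and symmetry therefore give
$$\frac{E(\xi_1^2a_1^2;\mathcal A_N^c)}{n\sigma}\le\frac1{2\sigma}E\{(u^TV)^2\bar i_{N'}(T^h/\sigma);|T^h|\le N\sigma\}+O(n\sigma).$$
By (S.1), the right side tends to $\frac12u^T\Gamma u\int_{-N}^N\bar i_{N'}$. Let $N'\to\infty$ and then $N\to\infty$, using (S.6). Since $n\gamma_n^2/\sigma^2=1/(n\sigma)$, this proves (b). ∎

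We now prove the theorem. Put $\lambda=\log F$ and $\zeta=2\Delta-1$. A pair contributes $\lambda(\zeta T^h/\sigma)$ to the pairwise log-likelihood. Write $\ell_\theta=\ell_n(\theta u)$ and $L_\theta=L_n(\theta u)$ for $\theta\in[0,1]$. Dots denote derivatives in $\theta$.

*The pairwise score.* Let $w_0=F'/\{F(1-F)\}$. Then $w_0(t)\chi_0(t,e)=\zeta\lambda'(\zeta t)$ with $\zeta=\operatorname{sign}(t+e)$. Condition A2 gives
$$\int|w_0\chi_0|\,dt=-\lambda(e)-\lambda(-e)\le C(1+e^2),\qquad 
E\int(w_0\chi_0)^2dt=\iota=2\int\lambda'F'<\infty.$$
So Lemma 1 applies with $w=uw_0$. Along any subsequence on which $n\sigma$ converges in $[0,\infty]$, the score $\dot\ell_0$ is asymptotically normal with mean zero and variance
$$\{1+o(1)\}\big(u^T\mathcal Iu+c_u\,n\sigma\big),\qquad 
c_u=\tfrac14u^T\Lambda u\;E\big[E\{\operatorname{logit}F(e)\mid\varepsilon_1\}^2\big].\tag{S.7}$$
Here $c_u>0$, because the inner expectation is strictly increasing in $\varepsilon_1$.

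*The pairwise expansion.* We have
$$\ddot\ell_\theta=\frac1{n^2\sigma}\sum_{i<j}(u^TV)^2\lambda''\{\zeta(T+\theta\gamma_nu^TV)/\sigma\}.$$
Since $g'\in L_1$ and $g$ is bounded, $F''$ is continuous and integrable. Thus $\lambda''$ is bounded, continuous, and integrable on $(0,\infty)$. Also, $F$ is integrable on $(-\infty,0)$. As $q$ is bounded and $\gamma_n/\sigma\to0$,
$$\sup_\theta E|\ddot\ell_\theta-\ddot\ell_0|\le C\sup_{|\eta|\le C\gamma_n/\sigma}\int|\lambda''(t+\eta)-\lambda''(t)|F(t)\,dt\to0.$$
By (S.1), $E\ddot\ell_0\to u^T\Gamma u\int\lambda''F=-u^T\mathcal Iu$. The pairs with $|T|>N\sigma$ contribute at most $C\int_{|t|>N}|\lambda''|F$ to $\ddot\ell_0$ in $L_1$. The sum over the other pairs has standard deviation $O\{\omega(N\sigma)/\sigma\}=o(1)$. Taylor's formula with integral remainder now gives
$$\sup_{\theta\in[0,1]}\big|\ell_\theta-\theta\dot\ell_0+\tfrac12\theta^2u^T\mathcal Iu\big|=o_p(1).\tag{S.8}$$

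*Sufficiency.* Let $n\sigma\to0$, and let $E_\theta$ and $p_\theta$ refer to $h=\theta\gamma_nu$. Write $\dot\ell_\theta=\sum_{i<j}\dot\ell_{\theta,ij}$. Each summand is the exact score of $\Delta_{ij}$ given $X$, so it equals $E_\theta(\dot L_\theta\mid\Delta_{ij},X)$. By (S.1), uniformly in $\theta$,
$$E_\theta(\dot L_\theta\dot\ell_\theta)=\sum_{i<j}E_\theta\dot\ell_{\theta,ij}^2\to u^T\mathcal Iu.$$
Moreover, $|E_\theta(\dot\ell_{\theta,12}\mid O_1)|\le C\gamma_n(1+\varepsilon_1^2)$. The cross terms in $E_\theta\dot\ell_\theta^2$ thus total $O(n^3\gamma_n^2)=O(n\sigma)$, so $E_\theta\dot\ell_\theta^2\to u^T\mathcal Iu$. Expanding the square and using Lemma 2(b), we obtain
$$\sup_\theta E_\theta(\dot L_\theta-\dot\ell_\theta)^2\to0.$$

The derivative of $p_\theta\exp(-\ell_\theta)$ is $p_\theta\exp(-\ell_\theta)(\dot L_\theta-\dot\ell_\theta)$. Integrating it over $\theta$ and over $\mathcal E=\{\inf_\theta\ell_\theta\ge-M\}$ gives
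$$E_0\{|\exp(L_1-\ell_1)-1|;\mathcal E\}\le\exp(M)\int_0^1E_\theta|\dot L_\theta-\dot\ell_\theta|\,d\theta\to0.$$
By (S.7) and (S.8), $P_0(\mathcal E)$ is arbitrarily close to $1$ for large $M$ and $n$. Hence $L_1-\ell_1=o_p(1)$. Part 2 follows from (S.7), (S.8) and the Cramér–Wold device.

*Necessity.* Suppose that $L_1-\ell_1=o_p(1)$, but $n\sigma\to a\in(0,\infty]$ along a subsequence. If $a<\infty$, then (S.7), (S.8) and Fatou's lemma give $\liminf E_0\exp(L_1)\ge\exp(ac_u/2)>1$. If $a=\infty$, they give $P_0\{\exp(L_1)>3\}\to1/2$. Both conclusions contradict $E_0\exp(L_1)=1$. ∎

## S3 Proof of Theorem 2

### S3.1 Properties of the isotonic fit

The score $\psi_n(b)$ is unchanged when $b$ is multiplied by a positive number. We may therefore work with $b=\beta_0+h$, and we write $\widehat F_h$ for its fit. Extend $\widehat F_h$ to a right-continuous c.d.f. with jumps only at the data points and at $2B$. The same symbol denotes the associated measure.

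Almost surely $\Delta_{ji}=1-\Delta_{ij}$. Uniqueness of the isotonic regression then gives $\widehat F_b(t)+\widehat F_b(-t)=1$ at the data points, for every $b$. Define
$$D_h(a)=\mathbb U\{\widehat F_h(T^h)-\Delta\}I(T^h\ge a),\qquad \rho(h)=\int D_h(a)\,da.$$
A *block* is the closed interval spanned by all the data points that share a fitted value. By the convex minorant characterization, $D_h\ge0$ and the residuals sum to zero over each block. In particular, $D_h$ vanishes outside the blocks. Part (b) of the next lemma is a local form of Marshall's (1970) argument.

**Lemma 3.** *(a) We have $\rho(h)=-(\beta_0+h)^T\psi_n(\beta_0+h)$ and*
$$\|\mathbb U\varphi_0(T^h)\{\Delta-\widehat F_h(T^h)\}\|\le K\rho(h).$$

*(b) If $a$ belongs to a block $[a_1,a_2]$ and $G$ is nondecreasing, then*
$$D_h(a)\le\sup_A|\mathbb U\{\Delta-G(T^h)\}I(T^h\in A)|,$$
*where $A$ ranges over the subintervals of $[a_1,a_2]$.*

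*Proof.* For Lipschitz $\phi$, Fubini's theorem gives $\mathbb U\phi(T^h)\{\Delta-\widehat F_h(T^h)\}=-\int\phi'D_h$. Taking $\phi(t)=t$ and $\phi=\varphi_0$ proves (a).

For (b), let $y$ be the fitted value on the block. Then
$$D_h(a)=\mathbb U(y-\Delta)I(a\le T^h\le a_2)=\mathbb U(\Delta-y)I(a_1\le T^h<a).$$
Use the first expression if $y\le G(a)$, and the second otherwise. ∎

The next lemma shows that the fit finds the scale of the noise.

**Lemma 4.** *There is $\delta_0>0$ with the following property. For each $\alpha>0$ there is $M\ge1$ such that, for large $n$, with probability at least $1-\alpha$,*
$$\widehat F_h\{a:|a|>t\}\le M\sigma^2/t^2\quad\text{for all }\|h\|\le\delta_0\text{ and }t\ge\max(16B\|h\|,\,M/n^2).$$

*Proof.* Symmetry, monotonicity and $D_h(t/2)\ge0$ give
$$\widehat F_h\{|a|>t\}\;\mathbb UI(t/2\le T^h\le t)\le2\,\mathbb U\{1-\widehat F_h(T^h)\}I(T^h\ge t/2)\le2\,\mathbb U(1-\Delta)I(T^h\ge t/2).$$
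If $t\ge8B\|h\|$, then $|T^h-T|\le t/8$, and so
$$\widehat F_h\{|a|>t\}\;\mathbb UI(5t/8\le T\le7t/8)\le Ct^{-1}\,\mathbb U(1-\Delta)T_+.$$
The last average has mean at most $E\{T;\,0<T\le\sigma|e|\}\le C\sigma^2$, so Markov's inequality controls it.

Choose a dyadic $t_0\le1$ such that the density of $T$ is bounded below on $[0,t_0]$, and put $\delta_0=t_0/(16B)$. By (S.3) and Chebyshev's inequality, the average on the left exceeds $ct$ for all dyadic $t\in[M/(2n^2),t_0]$, except with probability at most
$$C\sum_t\{n^{-1}+(n^2t)^{-1}\}\le C(n^{-1}\log n+M^{-1}).$$
This proves the bound for dyadic $t\le t_0$. For other $t\le t_0$, round down. For $t>t_0$, use the bound at $t_0$ and the fact that $\widehat F_h$ is supported on $[-2B,2B]$. ∎

We now write the score as a mixture over thresholds. Let
$$k_{h,a}=\{V-\varphi_0(T^h)\}\{\Delta-I(T^h\ge a)\}.$$
Lemma 3(a) gives
$$\Big\|\psi_n(\beta_0+h)-\int\mathbb Uk_{h,a}\,d\widehat F_h(a)\Big\|\le K\rho(h)\le2K\|\psi_n(\beta_0+h)\|.\tag{S.9}$$

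**Lemma 5.** *We have $\|Ek_{h,a}\|\le C\|h\|$. Moreover, $Ek_{h,a}=-\Gamma h+o(\|h\|)$ as $(h,a,\sigma)\to0$.*

*Proof.* Replacing $\varphi_0(T^h)$ by $\varphi_0(T)$ changes the mean by at most $C\|h\|\min(1,\sigma+|a|+\|h\|)$. Since $E(\widetilde V\mid T,e)=0$, we may then replace $\Delta$ by $I(T\ge a)$ without changing the mean. What remains is
$$-\int_{\mathcal T}\int_{a-h^Tv}^{a}\{v+t\beta_0-\varphi_0(t)\}\,q(v+t\beta_0)\,dt\,dv.$$
Both claims follow from $\varphi_0(0)=0$ and the continuity and compact support of $q$. ∎

### S3.2 Proof of Part 1

*Step 1: the stochastic term.* Fix $\alpha$ and work on the event of Lemma 4. For $M'\ge M$, put $\tau_j=2^j(\sigma+M'/n^2)$ and
$$\mathcal Z_j=\sup\{\|(\mathbb U-E)k_{h,a}\|:\ \|h\|\le\tau_j\wedge\delta_0,\ |a|\le\tau_j\},\qquad j\ge0.$$
These kernels are bounded and vanish unless $|T|\le\sigma|e|+2B\tau_j$. By (S.2) and (S.3), $E\mathcal Z_j\le C\omega(\tau_j\wedge1)$. Hence $Q=\sum_j\mathcal Z_j/\tau_j$ satisfies
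$$EQ\le C(n^{-1/2}\log n+M'^{-1/2}).$$

Given $\|h\|\le\delta_0$, let $j$ be the least index with $\tau_j\ge16B\|h\|$. Lemma 4 gives
$$\int\|(\mathbb U-E)k_{h,a}\|\,d\widehat F_h(a)\le4M\sum_{l\ge0}4^{-l}\mathcal Z_{j+l}.$$
If $j=0$, the right side does not depend on $h$ and has mean $O\{\omega(\tau_0)\}=O(r_n)$. If $j\ge1$, then $\tau_j\le32B\|h\|$, and the right side is at most $CMQ\|h\|$. Therefore, uniformly in $\|h\|\le\delta_0$,
$$\int\|(\mathbb U-E)k_{h,a}\|\,d\widehat F_h(a)\le O_p(r_n)+CMQ\|h\|.\tag{S.10}$$

*Step 2: the score at the truth.* Lemma 3(b) with $G=F(\cdot/\sigma)$, together with (S.2) and (S.4), gives $\rho(0)=O_p\{\omega(\sigma)\}$. If $\sigma=0$, then $\rho(0)=0$. Since $Ek_{0,a}=0$, the first inequality in (S.9) and (S.10) show that
$$\|\psi_n(\widetilde\beta)\|\le\|\psi_n(\beta_0)\|=O_p(r_n).\tag{S.11}$$

*Step 3: consistency.* For any unit vector $b$, the fitted value is at most $1/2$ where $V^Tb<0$ and at least $1/2$ where $V^Tb>0$. Hence
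$$\begin{aligned}\beta_0^T\psi_n(b)&=\mathbb U|T|\,|I(T>0)-\widehat F_b(V^Tb)|-\mathbb U|T|\,|\Delta-I(T>0)|\\
&\ge\tfrac12\mathbb U|T|\,I(T\,V^Tb<0)-O_p(\sigma^2).\end{aligned}$$
By (S.2), the last average converges to its mean uniformly in $b$. This mean is continuous in $b$, and it is positive for $b\ne\beta_0$ because $q(0)>0$. By (S.11), $\widetilde\beta$ is consistent. With probability tending to one, $\widetilde\beta=\beta(\widetilde h)$ for some $\widetilde h=o_p(1)$.

*Step 4: the rate.* By Lemma 4, $\widehat F_{\widetilde h}$ concentrates at $0$. Lemma 5 then shows that $\int Ek_{h,a}\,d\widehat F_h(a)$, evaluated at $h=\widetilde h$, equals $-\Gamma\widetilde h+o_p(\|\widetilde h\|)$. Combining (S.9)–(S.11), we get
$$\|\Gamma\widetilde h\|\le O_p(r_n)+\{CMQ+o_p(1)\}\|\widetilde h\|.$$
Choose $M'$ so large that, for large $n$, $CMQ$ is below half the least eigenvalue of $\Gamma$ on $\mathcal T$ with probability at least $1-\alpha$. Since $\alpha$ is arbitrary, $\widetilde h=O_p(r_n)$. ∎

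### S3.3 Proof of Part 2

Now $r_n\sim\omega(\sigma)=o(\sigma)$. Fix $M_0$. All statements in Steps 1–4 are uniform in $\|h\|\le M_0r_n$. For such $h$ we have $|T^h-T|\le\eta_n\sigma$, where $\eta_n=BM_0r_n/\sigma\to0$.

*Step 1: residual sums.* Define
$$\mathcal R(N)=\sup_{h,A}|\mathbb U\{\Delta-F(T^h/\sigma)\}I(T^h\in A)|,$$
where $A$ ranges over intervals contained in $\{|a|\ge N\sigma\}$. Split the residual into $\chi_0(T/\sigma,e)$ and $F(T/\sigma)-F(T^h/\sigma)$. The first part is centered given the covariates, so (S.2) and (S.4) apply. The second is bounded in absolute value by $F(T/\sigma+\eta_n)-F(T/\sigma-\eta_n)$. For large $n$, it follows that
$$E\mathcal R(N)\le Cr_n\big\{\|\chi_0I(|t|\ge N-1)\|_\star+M_0P(|e|\ge N-2)\big\}.\tag{S.12}$$
The expression in braces is finite and tends to zero as $N\to\infty$.

*Step 2: consistency of the link.* Lemma 3(b) gives $\sup D_h\le\mathcal R(0)=o_p(\sigma)$. Consequently, uniformly over intervals $A=[a,a')$,
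$$\mathbb U\{\widehat F_h(T^h)-F(T^h/\sigma)\}I(T^h\in A)=o_p(\sigma).$$
Take $A=\sigma[t,t+\eta)$ with $t$ and $\eta>0$ fixed. For large $n$, $T^h\in A$ whenever $T$ lies in the middle half of $A$. Thus $\mathbb UI(T^h\in A)\ge c\eta\sigma$ with probability tending to one, by (S.3). Monotonicity gives $\widehat F_h(\sigma t)\le F(t+\eta)+o_p(1)$. The interval $\sigma[t-\eta,t)$ gives the matching lower bound. As $F$ is a continuous c.d.f.,
$$\sup_t|\widehat F_h(\sigma t)-F(t)|=o_p(1).\tag{S.13}$$

*Step 3: the remainder in (S.9).* Since $F$ is strictly increasing, (S.13) shows that, with probability tending to one, no block meets both $\{|a|\le N\sigma\}$ and $\{|a|>2N\sigma\}$. By Lemma 3(b),
$$\rho(h)\le4N\sigma\,\mathcal R(0)+4B\,\mathcal R(N).$$
Let $n\to\infty$ and then $N\to\infty$, using (S.12). We obtain $\rho(h)=o_p(r_n)$.

*Step 4: the stochastic term.* Let $F_\sigma=F(\cdot/\sigma)$ and
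$$W_n=\int\mathbb Uk_{0,a}\,dF_\sigma(a)=\mathbb U\widetilde V\chi_0(T/\sigma,e)\in\mathcal T.$$
We claim that
$$\int(\mathbb U-E)k_{h,a}\,d\widehat F_h(a)=W_n+o_p(r_n).\tag{S.14}$$
Define $\mathcal Z_j$ as before, now with $\tau_j=2^j\sigma$, and let $N=2^{j_0}$. By Lemma 4 for $\widehat F_h$ and Chebyshev's inequality for $F_\sigma$, the range $|a|>N\sigma$ contributes at most $CM\sum_{j>j_0}4^{-j}\mathcal Z_j$ to either integral. This bound has mean at most $CMr_n/N$.

Divide $[-N\sigma,N\sigma]$ into intervals $A_l$ of length $\eta\sigma$. Let $\mathcal O_l$ be the supremum of $\|(\mathbb U-E)(k_{h,a}-k_{0,a'})\|$ over $h$ and $a,a'\in A_l$. We have
$$k_{h,a}-k_{0,a'}=\widetilde V\{I(T\ge a')-I(T^h\ge a)\}+\{\varphi_0(T)-\varphi_0(T^h)\}\{\Delta-I(T^h\ge a)\}.$$
The first term vanishes unless $T$ is within $\eta_n\sigma$ of $A_l$. The second is $r_n$ times a member of a bounded class covered by (S.2), with parameters $h/r_n$ and $a$. Hence $E\mathcal O_l\le C\sqrt\eta\,r_n+o(r_n)$.

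Over $[-N\sigma,N\sigma]$, the two integrals differ by at most
$$\sum_l\{\widehat F_h(A_l)+F_\sigma(A_l)\}\mathcal O_l+\mathcal Z_{j_0}\sum_l|\widehat F_h(A_l)-F_\sigma(A_l)|.$$
By (S.13), this equals $2\sum_lF_\sigma(A_l)\mathcal O_l+o_p(r_n)$. The last sum has mean at most $C\sqrt\eta\,r_n+o(r_n)$. Letting $\eta\to0$ and $N\to\infty$ proves (S.14).

*Step 5: conclusion.* Equation (S.9), Lemma 5 and Steps 2–4 give
$$\sup_{\|h\|\le M_0r_n}\|\psi_n(\beta_0+h)-W_n+\Gamma h\|=o_p(r_n).$$
At $h=\Gamma^+W_n=O_p(r_n)$, the score is therefore $o_p(r_n)$. By minimality, so is $\psi_n(\widetilde\beta)$. Part 1 allows us to take $h=\widetilde h$, which gives
$$\widetilde\beta-\beta_0=\widetilde h+O(\|\widetilde h\|^2)=\Gamma^+W_n+o_p(r_n).\tag{S.15}$$
Apply Lemma 1 with the constant function $w=\Gamma^+c$. Then $\upsilon=\varepsilon_1\Gamma^+c$ and $v_n=c^T\Omega_nc\asymp r_n^2$. Every subsequence has a further subsequence along which $n\sigma$ converges in $[0,\infty]$, so the normal limit holds along the whole sequence. The statement about $\widetilde F$ follows from (S.13) and $\|\beta_0+\widetilde h\|\to1$. ∎

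### S3.4 Proof of Part 3

We have $\widetilde\beta-\beta_0=o_p(n^{-1/2})$. For each $\eta\in(0,1)$, with probability tending to one, the indicator in $\widehat\Gamma$ therefore lies between $I\{|T|\le(1-\eta)n^{-1/2}\}$ and $I\{|T|\le(1+\eta)n^{-1/2}\}$. By (S.1) and (S.3), $\widehat\Gamma\to\Gamma$ in probability. Since $\widehat\Gamma$ has rank at most $p-1$, also $\widehat\Gamma^+\to\Gamma^+$.

Let $k^N=\widetilde V\chi_0(T/\sigma,e)I(|T|\le N\sigma)$. This kernel is centered, so $E\Xi(k^N)=\operatorname{var}(\mathbb Uk^N)$. The matrix $\binom n2^2\Xi(k^N)$ is a sum of bounded terms indexed by edges and two-edge paths. Two terms are independent unless they share a vertex. If they share one, their union is connected with $v\le5$ vertices, and their covariance is $O(\sigma^{v-1})$. Each entry of the sum thus has variance
$$O\Big(\sum_{v=2}^5n^v\sigma^{v-1}\Big)=o(n^4\sigma^2+n^6\sigma^4).$$
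Hence $\Xi(k^N)=\operatorname{var}(\mathbb Uk^N)+o_p(r_n^2)$.

By Lemma 4 and (S.13), for each $\alpha$ there is $M$ such that, for every $\eta>0$ and large $n$, with probability at least $1-\alpha$,
$$\|\widehat k-k^N\|\le d:=C\chi(T/\sigma,e),\qquad \chi(t,e)=|\chi_0|\{I(|t|>N)+N\sigma\}+\min(\eta,M/t^2).$$
For an array $d$, put $[d]^2=n^{-4}\sum_i(\sum_{j\ne i}\|d_{ij}\|)^2$. Expanding the square gives $E[d]^2\le\nu(d)^2$. On the event above, Cauchy–Schwarz gives
$$\|\Xi(\widehat k)-\Xi(k^N)\|\le C[d]\,([d]+[k^N]).$$
By (S.4), $[k^N]=O_p(r_n)$ uniformly in $N$, and $E[d]^2\le Cr_n^2\|\chi\|_\star^2$. Let $n\to\infty$, then $\eta\to0$ and $N\to\infty$. The variance calculation in Lemma 1 yields
$$\Xi(\widehat k)=\frac{\sigma^2}n\Lambda+\frac{2\kappa\sigma}{n^2}\Gamma+o_p(r_n^2),$$
which proves the claim. ∎

## S4 Proof of Theorem 3

We first show that, against an unrestricted $H$, the values of the responses add nothing to their ranks. The use of Ramsey's theorem for reductions of this kind is due to Moran, Snir and Manber (1985); see also Gravin, Sun and Tang (2023).

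**Lemma 6.** *Fix $n$, $\sigma$, $\alpha\in(0,1)$ and finitely many values of $h$. There is a prior on $H$ with the following property. For each of these $h$, the mixture law of $(X,Y)$ is within total variation $3\alpha$ of the law of $(X,Y^*)$, where $Y^*$ is generated from $R$ by a randomization that does not depend on $h$.*

*Proof.* Choose disjoint compact intervals $A_1<\dots<A_M$ such that, for each $h$, the latent values $Z_1,\dots,Z_n$ fall in distinct intervals with probability at least $1-\alpha$.

We claim that there are random integers $c_1<\dots<c_M$ such that every $n$-element subtuple $c_{\mathcal S}$ is within total variation $\alpha$ of $c_{\mathcal S_0}=(c_1,\dots,c_n)$. For laws on the $M$-subsets of $\{1,\dots,N\}$, the sum of these distances is
$$\max_{0\le\phi_{\mathcal S}\le1}E\sum_{\mathcal S}\{\phi_{\mathcal S}(c_{\mathcal S})-\phi_{\mathcal S}(c_{\mathcal S_0})\}.$$
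By the finite-dimensional minimax theorem, it suffices to find, for each family $(\phi_{\mathcal S})$, one $M$-subset for which the sum is at most $\alpha$. Color each $n$-subset by the values of all the $\phi_{\mathcal S}$ on it, rounded down to multiples of $\alpha/\binom Mn$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem supplies a monochromatic $M$-subset, which proves the claim.

Let $U_1,\dots,U_M$ be independent and uniform on $[0,1/2]$. On $A_k$, define
$$H^{-1}(z)=c_k+U_k+\eta(z-\min A_k),\qquad 0<\eta\le\alpha/(2n\max_k|A_k|).$$
Extend this piecewise linearly to an increasing homeomorphism of $\mathbb R$. Condition on $(X,Z)$, with the $Z_i$ in distinct intervals. Deleting the terms in $\eta$ costs at most $\alpha$ in total variation. Replacing the selected subtuple by $c_{\mathcal S_0}$ costs at most another $\alpha$. Thus $Y_i^*=c_{R_i}+U_{R_i}$ has the required property. ∎

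Taking $\alpha=1/n$, we see that it suffices to prove both lower bounds for randomized estimators based on $(X,R)$.

*Proof of Part 1.* Fix a unit vector $u\in\mathcal T$ and let $h=\delta u$ with $\delta$ small. Let $d_{\rm TV}$ be the total variation distance between the laws of $(X,R)$ at $0$ and at $h$. For $\sigma>0$, integrating the score and using Lemma 2(a) gives
$$d_{\rm TV}\le C\delta\min(n/\sqrt\sigma,\ \sqrt n/\sigma).$$
For any $\sigma\ge0$, couple the two models by using the same $(X_i,\varepsilon_i)$. The rankings agree unless $|T+\sigma e|\le B\delta$ for some pair, so $d_{\rm TV}\le Cn^2\delta$.

Together these bounds give $d_{\rm TV}\le C\delta/r_n$. Take $\delta$ to be a small multiple of $r_n$, so that $d_{\rm TV}\le1/4$. Since $\|\beta(h)-\beta_0\|\ge\delta/2$, any estimator based on $(X,R)$ has error at least $\delta/4$ with probability at least $3/8$ under one of the two laws. Lemma 6 completes the proof. ∎

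*Proof of Part 2.* By Theorem 1(2), the experiments generated by $(X,R)$ are locally asymptotically normal with information $\mathcal I$ on $\mathcal T$. Also, $\{\beta(\gamma_nu)-\beta_0\}/\gamma_n\to u$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the stated risk below by $E\mathcal L\{N(0,\mathcal I^+)\}$, and $\mathcal I^+=2\Gamma^+/\iota$.

Apply Lemma 1 to $w=c+uw_0$ with $c,u\in\mathcal T$. It shows that $(W_n/\gamma_n,\mathbb S_n)$ is jointly asymptotically normal. The first component has covariance $2\kappa\Gamma$, and the cross-covariance is $\Gamma\int w_0F(1-F)=\Gamma$. By (S.15) and Le Cam's third lemma,
$$(\widetilde\beta-\beta_0)/\gamma_n\rightsquigarrow N(u,2\kappa\Gamma^+)\quad\text{under }P_{\gamma_nu,H}.$$

Finally, Cauchy–Schwarz gives $1=(\int F')^2\le\kappa\iota$. Equality holds if and only if $F'$ is proportional to $F(1-F)$, that is, if and only if $F$ is logistic. ∎
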